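# The Dual Box Rule Can Stall a Primal-Dual Interior Point Method on a Linear Program with Four Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamashita's globally convergent primal-dual interior point method limits the dual step by box constraints on the complementarity products. We bound its iteration count on linear programs, with feasible starting points and the exact Hessian. On one nondegenerate problem with four variables, started on the central path with the recommended step parameters, the inner iteration needs $\Omega(1/\mu)$ Newton steps for all barrier parameters $\mu$ in a sequence of intervals tending to zero. The exponent is exact: every fixed bounded nondegenerate problem needs $O(\mu^{-1}\log(1/\mu))$ steps, and only $O(\log(1/\mu))$ if the box is enforced componentwise. If the method starts on the central path and reduces $\mu$ by bounded factors, its total iteration count is polynomial in the dimension and the number of reductions. Finally, for all values of the step parameters and specially chosen starting points, the inner iteration count is exponential in the input length even with the projected dual direction used in Yamashita's code.

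**Key words:** interior point method, primal-dual method, dual step size, iteration complexity, linear programming

## 1 Introduction

In this paper we ask how far the global convergence theorem of Yamashita [14] can be strengthened to a bound on the number of iterations. The method of [14] computes a primal-dual Newton direction and chooses the primal step by an Armijo search on a barrier penalty function. The dual step is the longest one, up to the unit step, that moves no product $x_iz_i$ out of a box around $\mu$ or further away from that box. This rule keeps the dual variables bounded, and versions of it appear in [1] and [15]. To our knowledge, no iteration bound for it on linear programs has been published.

The best known negative result on methods of this type is due to Wächter and Biegler [12]. It relies on infeasible iterates and a nonconvex constraint, and the assumptions of [14] fail there. For feasible linear programs, Gonzaga [3] proved that the primal barrier method with large reductions of $\mu$ is polynomial. Kojima, Megiddo and Mizuno [6] gave a polynomial rule for long primal and dual steps. The lower bound of Allamigeon, Benchimol, Gaubert and Joswig [2] is exponential in the dimension, but it concerns methods that are polynomial in the input length. For nonlinear problems, Hinder and Ye [5] observed that convergence proofs based on compactness give only bounds exponential in $1/\mu$. They, and recently Hamad and Hinder [4], obtained bounds polynomial in $1/\mu$ for other barrier methods, which recompute the multipliers from the primal point.

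We show that the box rule itself causes slow convergence, on problems that satisfy all the assumptions of [14]. Throughout, the arithmetic is exact, the starting point is feasible, and the Hessian of the Lagrangian is the exact one, namely zero.

In our main example the first step lowers a multiplier to order $\mu$. The corresponding bound then becomes nearly active. Raising this multiplier would also raise another one, which the box forbids. The dual variables therefore stop moving, and the primal iterates bounce along the boundary in steps of order $\mu$. Thus a single reduction of the barrier parameter by a factor $M$ can cost $\Omega(M)$ Newton steps, starting from the central path of a fixed problem (Theorem 1).

For fixed bounded nondegenerate problems this is the worst case up to a factor $\log M$, whereas a componentwise safeguard needs only $O(\log M)$ steps (Theorem 2). The convergence theory of [14] allows any $M$, but its implementation imposes $M\le50$. We prove that such a restriction makes the method polynomial when it starts on the central path (Theorem 3). These theorems concern the algorithm as formally stated in [14]. The code described there also projects the dual direction. A second example, with a specially chosen noncentral start, gives a lower bound $\Omega(M)$ for that variant (Theorem 4).

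Section 2 states the algorithms and basic estimates. The main example is analyzed in Section 3, the upper bounds are proved in Section 4, and Section 5 treats the projected direction.

**Notation.** Subscripts denote components, a superscript $k$ counts iterations, and a superscript $+$ marks the next iterate. Transposition is written $t$. We put $e=(1,\dots,1)^t$, $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes positive constants that may change from line to line. They never depend on $\mu$ or on the iteration.

## 2 The method on linear programs

We consider the problem
$$\text{minimize } c^tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$
where $A\in\mathbf R^{m\times n}$ has rank $m$. For $w=(x,y,z)$ with $x,z>0$, let
$$r(w,\mu)=(c-A^ty-z,\ Ax-b,\ XZe-\mu e),\qquad F(x)=c^tx-\mu\sum_i\log x_i .$$
We call $w$ *strictly feasible* if the first two blocks of $r$ vanish, and we always start from such a point. Then for each $\mu>0$ there is a unique *barrier KKT point* $w(\mu)$, defined by $r(w(\mu),\mu)=0$.

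The parameters are $\beta,\gamma,\varepsilon_0\in(0,1)$, $M_L,M_U>1$ and $M_c>0$. The step parameters recommended in [14] are
$$\beta=0.5,\quad\gamma=0.9995,\quad\varepsilon_0=10^{-6},\quad M_L=2.5,\quad M_U=10. \tag{2}$$
Since $Ax=b$ is maintained, the penalty term of [14] vanishes. With Hessian $G=0$ and $\bar\rho=\infty$ in the notation of that paper, its inner iteration takes the following form.

**Algorithm LS**

*Step 1.* Stop if $\|r(w,\mu)\|\le M_c\mu$.

*Step 2.* Find $\Delta x$, $\tilde y=y+\Delta y$ and $\tilde z=z+\Delta z$ from
$$A\Delta x=0,\qquad A^t\tilde y+\tilde z=c,\qquad Z\Delta x+X\tilde z=\mu e. \tag{3}$$

*Step 3.* Let $\alpha_{\max}=\sup\{\alpha\mid x+\alpha\Delta x\ge0\}$ and $\bar\alpha=\min\{1,\gamma\alpha_{\max}\}$. Set $x^+=x+\alpha_x\Delta x$, where $\alpha_x$ is the first of $\bar\alpha,\beta\bar\alpha,\beta^2\bar\alpha,\dots$ that satisfies
$$F(x+\alpha\Delta x)-F(x)\le\varepsilon_0\alpha\nabla F(x)^t\Delta x. \tag{4}$$

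*Step 4.* Let $\alpha_z$ be the largest $\theta\in[0,1]$ such that, for all $i$,
$$\min\{\mu/M_L,\ x_i^+z_i\}\le x_i^+(z_i+\theta\Delta z_i)\le\max\{M_U\mu,\ x_i^+z_i\}. \tag{5}$$
Set $(y^+,z^+)=(y,z)+\alpha_z(\Delta y,\Delta z)$ and return to Step 1. □

Algorithm LS preserves strict feasibility, so $\Delta z$ lies in the row space of $A$. As in Lemma 5 of [14], rule (5) gives
$$z_i^+\ge\min\{z_i,\ \mu/(M_Lx_i^+)\}. \tag{6}$$

We also consider two variants.

- **Algorithm LS-P** uses the projected direction (48) of [14]. Before Step 4, it replaces $\Delta z_i$ by zero if $x_i^+z_i\le\mu/M_L$ and $\Delta z_i<0$, or if $x_i^+z_i\ge M_U\mu$ and $\Delta z_i>0$.
- **Algorithm LS-R** replaces Step 4 by a componentwise reset, an idea used for example in [13]. It sets $y^+=\tilde y$, and $z_i^+$ is the point of $[\mu/(M_Lx_i^+),\,M_U\mu/x_i^+]$ nearest to $\tilde z_i$.

Define
$$p_i=\frac{x_iz_i}{\mu},\quad\xi_i=\frac{\Delta x_i}{x_i},\quad\lambda^2=\sum_ip_i\xi_i^2,\quad\pi=\min\{1,\min_ip_i\},\quad\Pi=\max\{1,\max_ip_i\}.$$
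By (3),
$$x_i\tilde z_i=\mu(1-p_i\xi_i),\qquad-\nabla F(x)^ts=\mu\sum_ip_i\xi_i\frac{s_i}{x_i}\quad\text{whenever } As=0. \tag{7}$$
In particular $\nabla F(x)^t\Delta x=-\mu\lambda^2$. With $\omega(a)=a-\log(1+a)$, condition (4) is therefore equivalent to
$$\sum_i\omega(\alpha\xi_i)\le(1-\varepsilon_0)\alpha\lambda^2. \tag{8}$$

**Lemma 1** *There is an $\eta>0$, depending only on the parameters, such that the following hold in Algorithms LS and LS-R.*

*(i) $\alpha_x\ge\eta\min\{\pi,1/\|\xi\|_\infty\}$.*

*(ii) $F(x)-F(x^+)\ge\varepsilon_0\mu\alpha_x\lambda^2\ge\eta\mu\min\{\pi\lambda^2,\sqrt\pi\lambda\}$.*

*(iii) If $\Pi\lambda^2\le\eta$, then the algorithm stops at $w^+$.*

*(iv) In Algorithm LS, if $\lambda^2\le\eta$, then $\Pi^+\le\max\{\Pi/2,9\}$.*

*Proof.* For $|a|\le1/2$ we have $a^2/4\le\omega(a)\le a^2$. Hence (8) holds whenever $\alpha\le(1-\varepsilon_0)\pi$ and $\alpha\|\xi\|_\infty\le1/2$. Since $\bar\alpha\ge\min\{1,\gamma/\|\xi\|_\infty\}$, we obtain (i). Then (ii) follows from $\|\xi\|_\infty\le\lambda/\sqrt\pi$, after decreasing $\eta$.

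If $\lambda$ is small, (8) gives $\|\alpha_x\xi\|\le2\lambda$. Also $|p_i\xi_i|\le\sqrt{p_i}\lambda$ and $\sum_i(p_i\xi_i)^2\le\Pi\lambda^2$. The middle term of (5), divided by $\mu$, is
$$q_i(\theta)=(1+\alpha_x\xi_i)\big[(1-\theta)p_i+\theta(1-p_i\xi_i)\big].$$
In case (iii) we get $\|q(1)-e\|\le4\sqrt\eta$. For small $\eta$, both algorithms then take $(y^+,z^+)=(\tilde y,\tilde z)$ and stop.

In case (iv), let $\eta$ be small. If $p_i\le8$, then $q_i(1)\in[1/M_L,M_U]$, so index $i$ allows every $\theta\in[0,1]$, and $q_i(\theta)\le9$. If $p_i>8$, then $1\le q_i(3/4)\le p_i/2<q_i(0)$. Thus $\alpha_z\ge3/4$, and $p_i^+\le p_i/2$ whenever $p_i>8$. □

We use a theorem of Stewart [8] and Todd [9]: the projections onto a fixed subspace of $\mathbf R^n$ that are orthogonal for some positive diagonal inner product have uniformly bounded Euclidean norms.

**Lemma 2** *Suppose that the feasible set of (1) is bounded, and fix the starting point. Then the iterates of Algorithm LS satisfy $z_i\ge\mu/C$ and $\|\Delta x\|\le C$ for all $\mu\le1$.*

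*Proof.* The first bound follows from (6). By (3),
$$X^{-1}Z\big(\mu Z^{-1}e-x-\Delta x\big)=\Delta z,$$
and $\Delta z$ is orthogonal to the null space of $A$. So $\Delta x$ is the projection of the bounded vector $\mu Z^{-1}e-x$ onto this null space, in the inner product given by $X^{-1}Z$. □

## 3 Lower bound

We study the problem
$$\begin{array}{ll}\text{minimize}&x_1+x_2+x_3+x_4\\ \text{subject to}&2x_1+3x_2+6x_3+6x_4=17,\\&-17x_1+23x_2-5x_3=1,\qquad x\ge0.\end{array} \tag{9}$$
Its feasible set is bounded, and $w^0=(e,0,e)$ is the barrier KKT point $w(1)$. In this section Algorithm LS starts at $w^0$ with the parameters (2) and a small $\mu$. We omit Step 1 for the moment. All estimates are uniform in the iteration.

**Lemma 3** *For sufficiently small $\mu$,*
$$x^1=\tfrac15(2,3,6,6)^t+O(\mu),\qquad(z_1^1,z_2^1)=(\tfrac23,\tfrac12)+O(\mu),\qquad z_3^1=z_4^1=\mu/\tau,$$
*where $\tau=M_Lx_3^1=3+O(\mu)$. If at a later iteration $z=z^1$, $x_1^+,x_2^+\ge1/20$ and $x_3^+\le x_3^1$, then $z^+=z^1$.*

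*Proof.* At $w^0$ the solution of (3) is
$$\Delta x=-\tfrac{1-\mu}{5}(3,2,-1,-1)^t,\qquad\Delta z=-\tfrac{1-\mu}5(2,3,6,6)^t.$$
Hence $\bar\alpha=1$. This step is accepted because $c^t\Delta x=-3(1-\mu)/5$, while the barrier terms in (4) are $O(\mu)$. Since $x_3^1=x_4^1$, the dual step ends when the third and fourth products reach $\mu/M_L$ together. This happens at $\alpha_z=5/6+O(\mu)$, which proves the first assertion.

For the second assertion, suppose that $\alpha_z>0$. The first two products $x_i^+z_i$ exceed $M_U\mu$, and the third is at most $\mu/M_L$. So (5) requires $\Delta z_1\le0$, $\Delta z_2\le0$ and $\Delta z_3\ge0$. But $(153,92,-97,0)^t$ lies in the null space of $A$, and therefore
$$153\Delta z_1+92\Delta z_2=97\Delta z_3.$$
Thus these three components vanish. The first two columns of $A$ are independent, so $\Delta z=0$. □

Next we compute the direction at an iterate with $z=z^1$ and $x_4\ge1$. Put $(h_1,h_2)=(-17/5,23/5)$, so that the second constraint reads
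$$h_1x_1+h_2x_2=x_3+\tfrac15.$$
By (3) and Lemma 2,
$$x_i\tilde z_i=\mu(1-\Delta x_i/\tau)=O(\mu),\qquad i=3,4. \tag{10}$$
Hence $\Delta z_4=O(\mu)$. Since $\Delta z$ is a combination of the rows of $A$, it follows that $\Delta z_i=-h_i\tilde z_3+O(\mu)$ for $i=1,2$. Then (3) gives
$$\Delta x_i=-x_i+\tilde z_3h_ix_i/z_i+O(\mu),\qquad i=1,2. \tag{11}$$
Write $d=\Delta x_3=h_1\Delta x_1+h_2\Delta x_2$. By (11), $d=-R+Q\tilde z_3$, where
$$R=x_3+\tfrac15+O(\mu),\qquad Q=h_1^2x_1/z_1+h_2^2x_2/z_2.$$
Solving this equation together with (10) for $i=3$, we find
$$\tilde z_3=\frac{\tau+R}{Q+\tau x_3/\mu},\qquad d=\tau\,\frac{Q-Rx_3/\mu}{Q+\tau x_3/\mu}. \tag{12}$$
Also
$$c^t\Delta x=z^t\Delta x=-(z_1x_1+z_2x_2)+(x_3+\tfrac15)\tilde z_3+O(\mu). \tag{13}$$

Let $\ell(x)=3x_1-2x_2$. For $\delta>0$, let $\Omega_\delta$ be the set of feasible $x>0$ with $x_3\le10^{-3}$ and $|\ell(x)|\le\delta$. We write $o(1)$ for a quantity that tends to zero with $\delta+\mu$, uniformly over the iterates in $\Omega_\delta$. On this set $x_4>2$ and
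$$(x_1,x_2)=R\,(\tfrac27,\tfrac37)+o(1),\qquad Q=R/g+o(1),\qquad z_1x_1+z_2x_2=\tfrac{17}{42}R+o(1), \tag{14}$$
where $g=175/4041$. Define
$$U=\frac{gx_3}{\mu},\qquad\nu=\frac{17}{42g}-1=8.3465\ldots$$
Then (12) and (13) become, uniformly in $U>0$,
$$d=\frac{3R(1-U)}{R+3U}+o(1),\qquad\tilde z_3=g\,\frac{d+R}{R}+o(1),\qquad c^t\Delta x=g(d-\nu R)+o(1). \tag{15}$$

**Lemma 4** *There is a $\delta>0$ such that the following hold for sufficiently small $\mu$, at any iterate with $z=z^1$ and $x\in\Omega_\delta$.*

*(i) If $U\ge4$, then $U^+=U/2000$.*

*(ii) If $0.002\le U\le0.02$, then $4\le U^+\le40$.*

*In both cases $x_3^+\le10^{-3}$, $|\ell(x^+)|\le|\ell(x)|+C\mu$ and $z^+=z^1$.*

*Proof.* Take $\delta$ and $\mu$ small. By (15), $-R+o(1)\le d\le-0.14$ in case (i). In case (ii), $R=1/5+o(1)$ and $2.26\le d\le3$.

A trial step $\alpha\le\bar\alpha$ changes $U$ to $U'=U+\alpha gd/\mu$, so $\alpha=O(\mu)|U'-U|$ in both cases. Condition (4) can be written
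$$(1-\varepsilon_0)\frac{\alpha\,c^t\Delta x}{\mu}\le\sum_i\big[\log(1+\alpha\xi_i)-\varepsilon_0\alpha\xi_i\big].$$
For $i\ne3$ we have $\xi_i=O(1)$ and $1+\alpha\xi_i\ge1-\gamma$, so these terms are $O(\alpha)$. Since $1+\alpha\xi_3=U'/U$, condition (4) takes the form
$$\kappa\,(U'-U)+\varepsilon_0\Big(\frac{U'}U-1\Big)\le\log\frac{U'}U,\qquad\kappa=(1-\varepsilon_0)\Big(1-\frac{\nu R}d\Big)+o(1). \tag{16}$$
The error in $\kappa$ is uniform in the trial step.

(i) Here $0<\tilde z_3\le g$, so (11) gives $-2<\xi_1,\xi_2<0$. The first constraint then gives $\Delta x_4>0$. Since $\xi_3\le-140$, we have $\bar\alpha=\gamma/|\xi_3|$, and the first trial is $U'=U/2000$. As $\kappa\ge9$, the left side of (16) is below $-35$. The right side is $-\log2000>-8$. The trial is accepted.

(ii) Here $0.26\le\kappa\le0.45$. Every trial with $U'\ge40$ is rejected, since
$$0.26(U'-0.02)>\log(500U')\ge\log(U'/U).$$
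Every trial with $4\le U'\le10$ is accepted, since the left side of (16) is at most $4.51$ and the right side is at least $\log200>5$. Because $d>0$ and the other $\xi_i$ are bounded, $\bar\alpha\ge1/C$. So the first trial has $U'>10$. Each backtracking step halves $U'-U$ and cannot jump over $[4,10]$. Hence $4\le U^+\le40$.

In both cases $x_3^+\le10^{-3}$. By (11),
$$\ell(x^+)=(1-\alpha_x)\ell(x)+O(\alpha_x\tilde z_3+\mu).$$
In case (i), $\alpha_x=O(x_3)$, and $x_3\tilde z_3=O(\mu)$ by (10). In case (ii), $\alpha_x=O(\mu)$ and $\tilde z_3=O(1)$. This proves the bound on $\ell(x^+)$. Thus $x^+\in\Omega_{\delta+C\mu}$, and (14) gives $x_1^+,x_2^+\ge1/20$. Lemma 3 now gives $z^+=z^1$. □

**Theorem 1** *Apply Algorithm LS with the parameters (2) to problem (9), starting at $w(1)$. There is a constant $C_*$ such that, for all sufficiently large integers $j$ and all $\mu$ with*
$$\tfrac1{750}\le2000^j\mu\le\tfrac1{80},$$
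*we have $z^k=z^1$ and $x_1^kz_1^k\ge0.03$ for $1\le k\le1/(C_*\mu)$. In particular, for every fixed $M_c$ and all large $j$, the algorithm needs more than $1/(C_*\mu)$ iterations.*

*Proof.* At $x^1$ we have $\tilde z_3=O(\mu)$ by (10). So (11) and $A\Delta x=0$ give
$$\Delta x=(-\tfrac25,-\tfrac35,-\tfrac75,\tfrac{11}6)^t+O(\mu).$$
The third component determines $\alpha_{\max}=6/7+O(\mu)$. The step $\gamma\alpha_{\max}$ is accepted because $c^t\Delta x=-17/30+O(\mu)$. Hence $x_3^2=x_3^1/2000$ and $\ell(x^2)=O(\mu)$. Thus $x^2\in\Omega_\delta$, and $z^2=z^1$ by Lemma 3.

As long as the iterates stay in $\Omega_\delta$, Lemma 4(i) divides $U$ by 2000 in each iteration until
$$U^{j+1}=\frac{gx_3^1}{2000^j\mu}.$$
Since $gx_3^1=0.05196\ldots+O(\mu)$, this number lies in $[4,40]$. From then on Lemma 4 makes $U$ alternate between $[4,40]$ and $[0.002,0.02]$.

By induction, $z^k=z^1$ and $|\ell(x^k)|\le Ck\mu$, and the iterates do stay in $\Omega_\delta$ for $2\le k\le\delta/(C\mu)$. For these $k$, and for $k=1$, we have $x_1^k\ge1/20$, and so $x_1^kz_1^k\ge0.03$. The residual is then at least $0.03-\mu$, which exceeds $M_c\mu$ for large $j$. □

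## 4 Upper bounds

We first fix the problem and let $\mu$ tend to zero.

**Assumption N** The feasible set of (1) is bounded. At every feasible $x$, the columns of $A$ with $x_i>0$ span $\mathbf R^m$.

Problem (9) satisfies this assumption, since any two of its columns are independent and $b$ is not a multiple of any column. Through the end of Theorem 2 we impose Assumption N and take $\mu\le1/2$. Constants may depend on the problem, the parameters and the starting point $w^0$.

**Lemma 5** *In Algorithms LS and LS-R, $\|\tilde y\|\le C$, $\|\tilde z\|\le C$, $x_i\ge\mu/C$ and $\mu/C\le z_i\le C$.*

*Proof.* Assumption N and compactness give $\|y\|\le C\|XA^ty\|$ for all $y$ and all feasible $x$. Since $XA^t\tilde y=Xc-X\tilde z$, the first two bounds follow once $X\tilde z$ is bounded.

In Algorithm LS, (3) and Lemma 2 give
$$(x^0)^t\tilde z=x^t\tilde z+c^t(x^0-x)=n\mu-c^t\Delta x+c^t(x^0-x)\le C.$$
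As $z^+$ is a convex combination of $z$ and $\tilde z$, we get $(x^0)^tz\le C$ at every iterate. Since $z>0$, it is bounded, and so is $X\tilde z=\mu e-Z\Delta x$.

In Algorithm LS-R the ratios $p_i/p_j$ are bounded. By (7) and $A\Delta x=0$, the vector $\tilde y$ minimizes
$$\sum_i\big(\mu-x_i(c-A^ty)_i\big)^2/p_i$$
over $y$. Comparison with $y=0$ bounds $X\tilde z$.

In both algorithms $x_i$ decreases only if $x_i\tilde z_i>\mu$, and always $x_i^+\ge(1-\gamma)x_i$. Hence $x_i\ge\mu/C$. The remaining bounds on $z$ follow from Lemma 2 for LS and from the reset for LS-R. □

In particular, the run in Theorem 1 satisfies Assumption G of [14] with a penalty parameter independent of $\mu$. A sufficiently large finite $\bar\rho$ gives the same iterates.

Let $T$ be the finite set of objective values of the vertices, and let $D(a)$ be the distance from a number $a$ to $T$.

**Lemma 6** *If $D(c^tx)>0$, there is an index $i$ with $|\tilde z_i|\ge1/C$ and $x_i\ge D(c^tx)/C$.*

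*Proof.* Write $x=\sum_l\theta_la^l$ as a convex combination of the vertices, with $\theta_1$ the largest weight. We have $D(c^tx)\le\sum_l\theta_l|c^t(a^l-a^1)|$. So some $l$ satisfies $c^ta^l\ne c^ta^1$ and $\theta_l\ge D(c^tx)/C$. Now
$$|\tilde z^t(a^l-a^1)|=|c^t(a^l-a^1)|\ge1/C,$$
and hence $|\tilde z_i|\ge1/C$ for some $i$ with $a_i^l\ne a_i^1$. For this index, $x_i\ge\theta_l(a_i^l+a_i^1)\ge\theta_l/C$. □

**Theorem 2** *Under Assumption N, fix a strictly feasible starting point and any values of the parameters. For $\mu\le1/2$, Algorithm LS stops within $C\mu^{-1}\log(1/\mu)$ iterations, and Algorithm LS-R stops within $C\log(1/\mu)$ iterations.*

*Proof.* Put $\Lambda=\log(1/\mu)$. Let $\sigma=\mu$ for LS and $\sigma=1$ for LS-R. For LS-R we disregard the first iteration, so that $\pi\ge1/M_L$ and $\Pi\le M_U$.

For LS, Lemma 5 gives $\pi\ge\mu/C$ and $|\xi_i|=|\mu/x_i-\tilde z_i|/z_i\le C/\mu$. So $\alpha_x\ge\mu/C$ by Lemma 1(i). Lemma 1(ii) now gives
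$$F(x)-F(x^+)\ge\begin{cases}\mu^2\lambda^2/C&\text{in LS},\\ \mu\min\{\lambda^2,\lambda\}/C&\text{in LS-R}.\end{cases} \tag{17}$$
Also $|F(x)-c^tx|\le C\mu\Lambda$, so the values of $F$ lie in a bounded interval. Fix a large constant $C_1$ and put $\eta'=\eta/\max\{18,M_U\}$. We count three kinds of iterations.

*(a) Iterations with $D(F(x))\ge C_1\mu\Lambda$.* If $C_1$ is large enough, the index of Lemma 6 satisfies $x_i\ge D(F(x))/C$ and $x_i|\tilde z_i|\ge2\mu$. By (7),
$$\lambda^2\ge\frac{(p_i\xi_i)^2}{p_i}\ge\frac{x_i^2}{C\mu^2p_i}.$$
We have $p_i\le Cx_i/\mu$ in LS and $p_i\le M_U$ in LS-R. In both cases (17) gives a decrease of at least $\sigma D(F(x))/C$.

Classify these iterations by the point of $T$ nearest to $F(x)$ and by the integer $l$ with $2^l\le D(F(x))<2^{l+1}$. There are $O(\Lambda)$ classes. Within a class, $F$ lies in an interval of length $2^{l+2}$ and drops by at least $\sigma2^l/C$ each time. Since $F$ never increases, there are $O(\Lambda/\sigma)$ such iterations.

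*(b) Other iterations with $\lambda^2>\eta'$.* Here $F$ lies in a fixed number of intervals of length $2C_1\mu\Lambda$. By (17) it drops by at least $\sigma\mu/C$. Again there are $O(\Lambda/\sigma)$ iterations.

*(c) The remaining iterations, apart from the last one.* By Lemma 1(iii), these have $\Pi>\max\{18,M_U\}$. So they do not occur in LS-R. In LS, each of them at least halves $\Pi$, by Lemma 1(iv).

In any iteration of LS, (5) and $|p_i\xi_i|\le\Pi\lambda$ give $\Pi^+\le M_U\Pi(1+\alpha_x\lambda)$. Hence
$$\log(\Pi^+/\Pi)\le C+\alpha_x\lambda^2.$$
The sum of $\alpha_x\lambda^2$ over all iterations is at most $C/\mu$, by Lemma 1(ii). Initially $\Pi\le C/\mu$, and always $\Pi\ge1$. Together with the counts in (a) and (b), this bounds the number of iterations of kind (c) by $O(\Lambda/\mu)$. □

We turn to a bound that is independent of the data. The outer iteration, Algorithm IP of [14], runs Algorithm LS for successive values $\mu_1,\mu_2,\dots$. Each run, which we call a *stage*, starts where the previous one ended. As in [3], we measure progress by the barrier function. The additional task is to control $z$, which the merit function does not involve.

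**Theorem 3** *Let (1) have a strictly feasible point $w$. Start at $w(\mu_0)$ and run Algorithm LS for $\mu_1,\dots,\mu_J$, where $1\le\mu_{j-1}/\mu_j\le M$. Then the total number of iterations is at most $Cn^8M^5J^6$, where $C$ depends only on the parameters.*

*Proof.* Constants in this proof depend only on the parameters. Put $K=nMJ$. In a stage with parameter $\mu$, let $u_i=x_i/x_i(\mu)$ and $v_i=z_i/z_i(\mu)$, so that $p_i=u_iv_i$. Define
$$\Phi=\frac{F(x)-F(x(\mu))}\mu=\sum_i(u_i-1-\log u_i).$$
The orthogonality of $x-x(\mu)$ and $z-z(\mu)$ gives
$$\sum_iu_i+\sum_iv_i=n+\sum_ip_i. \tag{18}$$
Applied to $w(\mu')$ with $\mu'\le\mu$, this yields the familiar near monotonicity of the central path (see [10], [11]):
$$\sum_i\frac{x_i(\mu')}{x_i(\mu)}+\sum_i\frac{z_i(\mu')}{z_i(\mu)}\le2n. \tag{19}$$

*Bound on $\Phi$.* At the start of a stage, the previous stopping test and (18) give $\sum_iu_i+\sum_iv_i\le CnM$. Therefore the change from $\mu_{j-1}$ to $\mu_j$ raises $\Phi$ by at most
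$$CnM+\sum_i\log\frac{x_i(\mu_j)}{x_i(\mu_{j-1})}\le CnM,$$
where we used (19). Within a stage $\Phi$ does not increase. Hence $\Phi\le CK$ throughout, which implies $u_i\le CK$. By Lemma 1(ii), the sum of $\alpha_x\lambda^2$ over a stage is at most $CK$.

*Lower bound on $v$.* In stage $l$ we have $\mu_l/(M_Lx_i^+)\ge z_i(\mu_l)/(CK)$. Thus (6) and (19) give
$$v_i\ge1/(CnK) \tag{20}$$
in every stage.

*Upper bound on $v$.* Consider the first $N$ iterations of a stage, and regard each as a primal move followed by a dual move. Let
$$S=\sum_i\min\{p_i,M_U\}\in[0,nM_U].$$
The sum $\sum_iv_i$ changes only in dual moves. By (18), its change there equals that of $\sum_ip_i$. By (5), this is at most the change of $S$.

A primal move lowers $S$ by at most
$$\sum_i\min\{p_i,M_U\}\,\alpha_x|\xi_i|\le\sqrt{nM_U}\,\alpha_x\lambda.$$
By the Cauchy–Schwarz inequality, the sum of $\alpha_x\lambda$ over the $N$ iterations is at most $C\sqrt{NK}$. So the dual moves raise $S$ by at most $nM_U+C\sqrt{nNK}$ in total. During these iterations, therefore,
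$$\sum_iv_i\le V:=C\big(K+\sqrt{nNK}\big), \tag{21}$$
where we may assume $V\ge1$.

*Progress.* Let $H=\sum_i(1-u_i)^2/u_i$. For $s=x(\mu)-x$ we have $-\nabla F(x)^ts=\mu H$. Hence (7) gives
$$H^2\le\lambda^2\sum_iv_i\frac{(1-u_i)^2}{u_i}\le\lambda^2VH,$$
that is, $\lambda^2\ge H/V$.

Put $\underline u=\min\{1,\min_iu_i\}$. By (20), $\pi\ge\underline u/(CnK)$. If some $u_i$ lies outside $[1/2,2]$, then $\underline uH\ge1/4$. Otherwise $\underline u\ge1/2$ and $\Pi\le2V$. In that case Lemma 1(iii) gives $\lambda^2\ge\eta/(2V)$, unless the iteration is the last of its stage.

Thus $\pi\lambda^2\ge1/(CnKV)$ in each of the first $N-1$ iterations. By Lemma 1(ii), each of them lowers $\Phi$ by at least $1/(CnKV)$. Consequently
$$N-1\le CnK^2\big(K+\sqrt{nNK}\big),$$
and so $N\le Cn^3K^5$. Summing over the $J$ stages proves the theorem. □

The update in Section 5 of [14] is $\mu_{j+1}=\max\{\|r(w,\mu_j)\|/40,\ \mu_j/50\}$, with $M_c=30$. Its reduction factors lie in $[4/3,50]$. At the end of stage $J$ we have $\|r(w,0)\|\le(M_c+\sqrt n)\mu_J$. With this update and the start $w(\mu_0)$, the method therefore reaches $\|r(w,0)\|\le\varepsilon$ in a number of iterations polynomial in $n$ and $\log(\mu_0/\varepsilon)$.

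We have not optimized the exponents in Theorem 3. Theorem 1 shows that the exponent of $M$ cannot be smaller than one, even for $n=4$ and $J=1$.

## 5 Projected dual direction

The proof of Lemma 3 does not apply to Algorithm LS-P, because the projection discards the blocking component. However, the projection does nothing to a product that lies just inside the box. We arrange that two products take turns in this position. Symmetric zigzags of steps to a fixed fraction of the boundary were used by Mascarenhas [7] for a different purpose.

Let the parameters be arbitrary and let $\mu=1$. For a large integer $L$, consider
$$\text{minimize } x_5\quad\text{subject to } x_1+x_2=2,\ \ x_3-x_1=x_4-x_2=L-1,\ \ x\ge0. \tag{22}$$
The feasible points have the form $x=(1+s,1-s,L+s,L-s,x_5)$. Dual feasibility means $z_1-z_2+z_3-z_4=0$ and $z_5=1$, and then $y$ is determined by $z$. Put
$$\bar s=\frac\gamma{2-\gamma},\qquad\zeta=\frac1{M_L(L+\bar s)}.$$
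For $B,\delta>0$ we start at the strictly feasible point
$$s=-\bar s,\qquad x_5=BL^2,\qquad z=\big(L^{-2},\ L^{-2}+\delta\zeta,\ (1+\delta)\zeta,\ \zeta,\ 1\big)^t. \tag{23}$$

**Theorem 4** *For any values of the parameters there are a positive integer $B$ and a constant $C_0$ with the following property. Let $L$ be sufficiently large, let $1\le N\le L^2$, and let*
$$0<\delta\le L^{-4}\exp(-C_0N/L).$$
*Then, on problem (22) with $\mu=1$ and the start (23), neither Algorithm LS nor Algorithm LS-P stops within $N$ iterations.*

*Proof.* The problem and both algorithms are invariant under the simultaneous exchange of indices $1\leftrightarrow2$ and $3\leftrightarrow4$. We show by induction that, up to this exchange, iterate $k\le N$ is strictly feasible and satisfies
$$\begin{gathered}s=-\bar s,\qquad z_3=(1+\delta_k)\zeta,\qquad z_4=\zeta,\qquad0<\delta_k\le\delta\exp(C_0k/L),\\ L^{-2}\le z_1,z_2\le L^{-2}+(k+1)L^{-4},\qquad x_5-1\ge(BL^2-1)(1-C_0L^{-2})^k.\end{gathered} \tag{24}$$
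This holds for $k=0$. Suppose that it holds for some $k<N$. Then $\delta_k\le L^{-4}$ and $z_1,z_2\le3L^{-2}$. The constants implied by $O$ and $\Theta$ below do not depend on $B$ or $C_0$.

*Primal step.* The solution of (3) is $\Delta x=(d,-d,d,-d,1-x_5)^t$, where
$$d=\frac{1/x_1-1/x_2+1/x_3-1/x_4}{\sum_{i=1}^4z_i/x_i}=\Theta(L^2),\qquad d>0. \tag{25}$$
The second component determines $\alpha_{\max}$, so
$$\bar\alpha=\frac{\gamma(1+\bar s)}d=\frac{2\bar s}d=\Theta(L^{-2}).$$
We take $C_0$ large enough that $\bar\alpha\le C_0L^{-2}$.

At $\alpha=\bar\alpha$ the left side of (8) is $O(1)$. The right side is at least
$$(1-\varepsilon_0)\bar\alpha\,\frac{(x_5-1)^2}{x_5}\ge\frac{B\exp(-2C_0)}C,$$
where $C$ is independent of $B$. So the step is accepted if $B$ is chosen large enough after $C_0$. It gives $s^+=\bar s$ and the required bound on $x_5^+$.

*Dual step.* We have $\Delta z_i=1/x_i-z_i-z_i\Delta x_i/x_i$. The quantity $z_1d/x_1$ is at most the numerator in (25), and hence $\Delta z_1\ge1/x_2-O(L^{-2})>0$. Also $\Delta z_2>0$, and both components are $O(1)$. Furthermore,
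$$\frac{\Delta z_3}{z_3}=-\frac dL+O(1)<0,\qquad\frac{\Delta z_4}{z_4}=\frac dL+O(1)>0,\qquad\Delta z_5=0.$$

After the primal step, the products with indices $1,2,4$ are below $1/M_L$, and their dual directions are positive. The third product equals $(1+\delta_k)/M_L$ and lies strictly inside the box. Thus Algorithm LS-P leaves $\Delta z$ unchanged.

The third product limits the dual step to
$$\alpha_z=\frac{\delta_k}{1+\delta_k}\,\frac{z_3}{|\Delta z_3|}=O(L^{-5}),$$
and no other index prevents so short a step. Therefore $z_3^+=\zeta$, and $z_1,z_2$ increase by at most $L^{-4}$. Moreover $z_4^+=(1+\delta_{k+1})\zeta$, where
$$0<\delta_{k+1}\le\delta_k\,\frac{d/L+O(1)}{d/L-O(1)}\le\delta_k\Big(1+\frac{C_0}L\Big)$$
if $C_0$ is large enough. Exchanging the indices gives (24) for $k+1$.

Finally, (24) implies $x_5z_5-1>M_c$ for all $k\le N$ when $L$ is large. So the stopping test fails at each of these iterates. □

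Two choices in Theorem 4 are of interest. Take first $N=L$ and $\delta=L^{-5}$. If $\gamma$ and $M_L$ are rational, the problem and the starting point have $O(\log L)$ bits. Both algorithms therefore need a number of iterations exponential in the input length.

Take next $N=L^2$. If $M_c\ge2$, the point (23) passes the stopping test for the barrier parameter $M=BL^2$. Reducing that parameter to $1$ then costs more than $M/B$ iterations.

Unlike the start in Theorem 1, the point (23) is finely tuned and far from the central path. We have not determined whether Algorithm LS-P can be this slow when it starts at a barrier KKT point.

## References

[1] I. Akrotirianakis and B. Rustem (2005) Globally convergent interior-point algorithm for nonlinear programming, *Journal of Optimization Theory and Applications* **125**, 497–521.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig (2018) Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry* **2**, 140–178.

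[3] C. C. Gonzaga (1991) Large step path-following methods for linear programming, Part I: Barrier function method, *SIAM Journal on Optimization* **1**, 268–279.

[4] F. Hamad and O. Hinder (2026) *An adaptive interior-point method with backtracking line search for convex constrained optimization*, arXiv:2607.12318.

[5] O. Hinder and Y. Ye (2018) *Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints*, arXiv:1807.00404.

[6] M. Kojima, N. Megiddo and S. Mizuno (1993) Theoretical convergence of large-step primal-dual interior point algorithms for linear programming, *Mathematical Programming* **59**, 1–21.

[7] W. F. Mascarenhas (1997) The affine scaling algorithm fails for stepsize 0.999, *SIAM Journal on Optimization* **7**, 34–46.

[8] G. W. Stewart (1989) On scaled projections and pseudoinverses, *Linear Algebra and its Applications* **112**, 189–193.

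[9] M. J. Todd (1990) A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, *Operations Research* **38**, 1006–1018.

[10] S. A. Vavasis and Y. Ye (1996) A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming* **74**, 79–120.

[11] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh (2022) *Interior point methods are not worse than Simplex*, arXiv:2206.08810.

[12] A. Wächter and L. T. Biegler (2000) Failure of global convergence for a class of interior point methods for nonlinear programming, *Mathematical Programming* **88**, 565–574.

[13] A. Wächter and L. T. Biegler (2006) On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming, *Mathematical Programming* **106**, 25–57.

[14] H. Yamashita (1998) A globally convergent primal-dual interior point method for constrained optimization, *Optimization Methods and Software* **10**, 443–469.

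[15] H. Yamashita, H. Yabe and T. Tanabe (2005) A globally and superlinearly convergent primal-dual interior point trust region method for large scale constrained optimization, *Mathematical Programming* **102**, 111–151.
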